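\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Cor}[Theorem]{Corollary}
\newtheorem{asum}{Assumption}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Gf}{\mathcal{G}_{\mathrm{fin}}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ip}{I_{\mathrm{par}}}
\newcommand{\Is}{I_{\mathrm{sp}}}
\allowdisplaybreaks

\begin{document}

\title[INAR likelihoods that are consistent for every innovation distribution]{A characterization of the INAR likelihoods that are consistent for every innovation distribution}
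\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Integer-valued autoregressive (INAR) models are commonly fitted by maximizing the likelihood over the thinning coefficients and a working class of innovation distributions. Simulations have shown that a wrong working class can bias the estimated coefficients. In real-valued autoregressions, such a bias is avoided by suitable classes, for example the Gaussian or the log-concave distributions.

We prove that no such remedy exists for stationary INAR models of any order. For an arbitrary fixed working class, the coefficient estimator is consistent under all innovation distributions in the usual semi-parametric parameter space if and only if the class is dense in the set of all distributions on the non-negative integers. In that case, it coincides with the semi-parametric estimator. Every other class already fails for some bounded innovations and arbitrarily small coefficients. We also give a local version for order one and smooth parametric families with full support and finite fifth moments. On an open and dense set of their parameters, and for all sufficiently small coefficients, misspecifications of order $n^{-1/2}$ cause an asymptotic bias. We discuss the consequences for shape constraints, parametric confidence intervals and Bayesian inference.
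\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A series of counts, such as weekly numbers of infections, can often be viewed as the sum of units generated by earlier counts and of new arrivals. The integer-valued autoregressive model of order $p$ expresses this by
\begin{align}\label{inar}
X_t=\alpha_1\circ X_{t-1}+\dots+\alpha_p\circ X_{t-p}+\varepsilon_t,\qquad t\in\mathbb{Z};
\end{align}
see McKenzie (1985) and Al-Osh and Alzaid (1987) for $p=1$, and Du and Li (1991) for general $p$. Given the past, the $p+1$ summands are independent, $\alpha_i\circ X_{t-i}\sim\Bin(X_{t-i},\alpha_i)$, and the innovation $\varepsilon_t$ has a probability mass function (pmf) $G$ on $\N_0=\{0,1,\dots\}$.

The coefficients $\bal=(\alpha_1,\dots,\alpha_p)$ are usually estimated by conditional maximum likelihood, with $G$ confined to a parametric family (Wei{\ss}, 2018). Drost et al.\ (2009) maximize over all pmfs instead, and Faymonville and Jentsch (2025) study the bootstrap for this semi-parametric estimator. The simulations of the latter paper contain a warning. When a Poisson INAR(1) model is fitted to data with geometric innovations and $\alpha=0.5$, the nominal $95\%$ bootstrap interval for $\alpha$ has coverage $0.926$, $0.446$ and $0.104$ for $n=100$, $500$ and $1000$. The thinning part of the fitted model is correct, and yet inference on it breaks down. This raises the question of the present paper. \emph{Which working classes of innovation distributions yield a consistent estimator of $\bal$, whatever the true innovation distribution is?}

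In neighboring models, this question has constructive answers. Gouri\'eroux et al.\ (1984) showed that the pseudo-likelihoods that always estimate a conditional mean consistently are those of linear exponential families. In models with conditional heteroskedasticity or with a group structure, finitely many extra parameters restore consistency (Newey and Steigerwald, 1997; Gouri\'eroux et al., 2019). The log-concave class gives consistent regression and ARMA coefficients even if the errors are not log-concave (D\"umbgen et al., 2011; Chen, 2015). Estimators in latent variable models can be sensitive to the latent distribution (Heckman and Singer, 1984), but a wrong parametric family sometimes suffices there as well (Neuhaus et al., 1994). For counts, consistent estimators have been obtained by giving up the INAR likelihood in favor of conditional moments (Ahmad and Francq, 2016; Armillotta and Gorgi, 2023). We are not aware of an earlier characterization for the INAR likelihood itself.

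We give the complete answer for every order $p$. A fixed working class is consistent for all innovation distributions in the parameter space of Drost et al.\ (2009) if and only if it is dense in the set of all pmfs, and the estimator is then the semi-parametric one. No smoothness, convexity or moment condition is imposed on the class. A second theorem, for $p=1$ and small coefficients, shows that smooth parametric families with full support and finite fifth moments fail even in their immediate vicinity.

The proofs rest on the observation that a consistent class must be invariant under the flows of the least favorable directions, one for each value of the coefficient. We show that these flows lead everywhere. The passage from an orthogonality condition to invariance follows the idea of Bony (1969), and the link between estimators and Kullback--Leibler projections is the classical one of Wald (1949) and Berk (1966).

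Section \ref{sec:prelim} introduces the notation. Section \ref{sec:main} contains the two theorems, Section \ref{sec:appl} applies them, and Section \ref{sec:concl} concludes. The lemmas needed for the proofs are established in the appendix.

\section{Preliminaries}\label{sec:prelim}

Let $\widetilde{\cG}$ be the set of all pmfs on $\N_0$ with the $\ell^1$-distance. Let $\cS$ be the set of non-negative sequences with sum at most one. It is compact under pointwise convergence, which agrees with $\ell^1$-convergence on $\widetilde{\cG}$. For $\ba\in[0,1]^p$, $F\in\cS$ and $x\in\N_0^p$, put
\[
P^{\ba,F}_x=\Bin(x_1,a_1)*\dots*\Bin(x_p,a_p)*F .
\]
With $Y_t=(X_t,\dots,X_{t-p+1})$, the law of $X_t$ given $Y_{t-1}=x$ is $P_x^{\bal,G}$. The parameter space of Drost et al.\ (2009) is $\Theta\times\cG$, where
\[
\Theta=\Big\{\bal\in(0,1)^p:\sum_i\alpha_i<1\Big\},\qquad
\cG=\Big\{G\in\widetilde{\cG}:0<G(0)<1,\ \sum_kk^{p+4}G(k)<\infty\Big\}.
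\]
We write $\Gf$ for the finitely supported members of $\cG$. The observed process is always the stationary and ergodic solution of \eqref{inar}. The law of $Y_0$ is denoted by $\pi=\pi_{\bal,G}$ and satisfies $\pi(0)>0$. The normalized conditional log-likelihood and its limit are
\[
\ell_n(\ba,F)=\frac1n\sum_{t=1}^n\log P^{\ba,F}_{Y_{t-1}}(X_t),\qquad L(\ba,F)=\E_{\bal,G}\log P^{\ba,F}_{Y_0}(X_1)\in[-\infty,0].
\]
A maximizer of $\ell_n$ over $[0,1]^p\times\widetilde{\cG}$ is called a non-parametric maximum likelihood estimator (NPMLE).

\begin{Theorem}[Drost et al., 2009, Theorem 1]\label{thm:drost}
For every $(\bal,G)\in\Theta\times\cG$, any NPMLE converges in probability to $(\bal,G)$ in $\R^p\times\ell^1(\N_0)$.
\end{Theorem}

Let $j_F(x,y)\in[0,x_1]$ be the conditional mean of $\alpha_1\circ X_0$ given $Y_0=x$ and $X_1=y$, computed with the parameters $(\bal,F)$. It is unchanged if $F$ is multiplied by a positive constant, and we set it to zero if $P^{\bal,F}_x(y)=0$. Differentiating the binomial weights gives
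\begin{align}\label{score}
\frac{\partial}{\partial\alpha_1}\log P_x^{\bal,F}(y)=\frac{j_F(x,y)-\alpha_1x_1}{\alpha_1(1-\alpha_1)} .
\end{align}

Now let $p=1$. We write $b_x$ for the pmf of $\Bin(x,\alpha)$, $P^F_x=b_x*F$, $\mu$ and $\sigma^2$ for the mean and variance of $G$, and $m=\E X_0=\mu/(1-\alpha)$. The score operator and the information operator for $G$ (van der Vaart, 1998, Section 25.5) are
\[
Ah(x,y)=\E\big(h(\varepsilon_1)\mid X_0=x,X_1=y\big),\qquad Th(k)=A^*Ah(k)=\E\big(Ah(X_0,X_1)\mid\varepsilon_1=k\big).
\]
The operator $T$ is a Markov kernel and is self-adjoint on $L^2(G)$. Since $X_1=\varepsilon_1$ when $X_0=0$, we have $\pi(0)I\le T\le I$ on $L^2(G)$, and $\|(I-T)h\|_\infty\le2(1-\pi(0))\|h\|_\infty$. Define
\begin{align}\label{lfd}
s_\alpha(k)=\E\big(j_G(X_0,X_1)-\alpha X_0\mid\varepsilon_1=k\big),\qquad h_\alpha=T^{-1}s_\alpha,\qquad V_\alpha(G)(k)=G(k)h_\alpha(k).
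\end{align}
Then $s_\alpha=(I-T)\,\mathrm{id}$ and $\|s_\alpha\|_\infty\le m$, and both $s_\alpha$ and $h_\alpha$ belong to the space $L^2_0(G)$ of centered functions. By \eqref{score}, the projection of the score for $\alpha$ onto $AL^2_0(G)$ is $Ah_\alpha/(\alpha(1-\alpha))$. Thus $V_\alpha(G)$ is the least favorable direction for the estimation of $\alpha$.

\section{INAR Likelihoods with a Working Class}\label{sec:main}

\subsection{The estimation scheme}

A \emph{working class} is any non-empty set $\cF\subset\widetilde{\cG}$ that does not depend on $n$. An \emph{$\cF$-MLE} is any maximizer $\widehat{\bal}_n$ of the profile likelihood
\[
[0,1]^p\ni\ba\mapsto\sup_{F\in\cF}\ell_n(\ba,F)=\max_{F\in K}\ell_n(\ba,F),
\]
where $K$ is the closure of $\cF$ in $\cS$. The equality and the existence of a maximizer follow from continuity and compactness. We call $\cF$ \emph{robust} if, for every $(\bal,G)\in\Theta\times\cG$, every sequence of $\cF$-MLEs converges to $\bal$ in probability. The following condition separates off a trivial kind of failure.

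\begin{asum}[Non-vanishing likelihood]\label{ass:supp}
For every $M\in\N$, some $F\in\cF$ is positive on $\{0,\dots,M\}$.
\end{asum}

\subsection{Consistency theory}

\begin{Theorem}[Characterization of robust working classes]\label{thm:main}
Let $p\in\N$. A working class $\cF$ is robust if and only if it is dense in $\widetilde{\cG}$. More precisely:
\begin{itemize}
\item[(a)] If $\cF$ is dense, every $\cF$-MLE is the coefficient part of an NPMLE.
\item[(b)] If Assumption \ref{ass:supp} fails, there is $G\in\Gf$ such that, for every $\bal\in\Theta$, the likelihood almost surely vanishes on $[0,1]^p\times\cF$ for all large $n$.
\item[(c)] Suppose that Assumption \ref{ass:supp} holds and $\cF$ is not dense. Then, for every $\bar\alpha>0$, there are $\bal\in\Theta\cap(0,\bar\alpha)^p$, $G\in\Gf$ and $\delta>0$ such that, almost surely, for all large $n$ every $\cF$-MLE satisfies
\[
|\widehat{\bal}_n-\bal|>\delta .
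\]
If all members of $\cF$ have support $\N_0$, the same is true for some $G$ with support $\N_0$ and finite moments of all orders.
\end{itemize}
\end{Theorem}

\begin{proof}
In case (a), $K=\cS$, so the profile likelihoods of $\cF$ and $\widetilde{\cG}$ agree, and Theorem \ref{thm:drost} gives robustness. In case (b), let $G$ be uniform on a set $\{0,\dots,M\}$ on which no member of $\cF$ is everywhere positive. Almost surely, the zero state is eventually followed by each $k\le M$, so the likelihood contains the factor $F(0)\cdots F(M)=0$. Every point of $[0,1]^p$ is then an $\cF$-MLE.

For (c), we may assume $\bar\alpha<1/p$. For $G\in\Gf$, the function $L(\bal,\cdot)$ is upper semicontinuous, and its maximum over $K$ is finite by Assumption \ref{ass:supp}. At any maximizer $F$, \eqref{score} and dominated convergence give
\begin{align}\label{bias}
\alpha_1(1-\alpha_1)\frac{\partial L}{\partial a_1}(\bal,F)=B_{\bal}(G,F):=\E_{\bal,G}\big(j_F(Y_0,X_1)-\alpha_1X_0\big).
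\end{align}
Suppose that the following holds.
\begin{itemize}
\item[(H)] For all $\bal\in(0,\bar\alpha)^p$ and $G\in\Gf$, some maximizer $F$ of $L(\bal,\cdot)$ on $K$ has $B_{\bal}(G,F)=0$.
\end{itemize}
Let $\Delta_M$ be the open simplex of pmfs with support exactly $\{0,\dots,M\}$. Lemma \ref{lem:red} reduces (H) to order one. By Lemma \ref{lem:zero}, $K$ contains sequences with arbitrarily wide support and almost all mass at zero. By Lemma \ref{lem:poi}, it therefore approximates truncated Poisson laws with small mean to high order. Transporting these laws along least favorable directions (Lemma \ref{lem:flow}) shows that $K$ meets $\Delta_M$ for arbitrarily large $M$ (Lemma \ref{lem:finite}). By Lemma \ref{lem:all}, $K$ contains each such $\Delta_M$. Hence $\cF$ is dense, contrary to the assumption.

So (H) fails at some $(\bal,G)$. By \eqref{bias}, there are $\ba\in\Theta$ and $F\in K$ with
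\begin{align}\label{gap}
L(\ba,F)>\max_{F'\in K}L(\bal,F').
\end{align}
The first assertion of (c) follows from Lemma \ref{lem:wald}(i) and $\ell_n(\ba,F)\to L(\ba,F)$.

For the second assertion, Lemma \ref{lem:wald}(ii) allows us to take $F\in\cF$ in \eqref{gap}. Replace $G$ by $G_\epsilon=(1-\epsilon)G+\epsilon G'$, where $G'(k)\propto e^{-k}F(k)$. As $\epsilon\to0$, the law of $(Y_0,X_1)$ converges, as in the proof of Lemma \ref{lem:cont}. By Fatou's lemma and compactness, the right side of \eqref{gap} is upper semicontinuous at $\epsilon=0$. The left side is continuous there, because $0\le-\log P^{\ba,F}_{Y_0}(X_1)\le C|Y_0|+|\log F(\varepsilon_1)|$ is bounded in $L^2$ uniformly in $\epsilon$. So \eqref{gap} holds under $G_\epsilon$ for small $\epsilon>0$, and we conclude as before.
\end{proof}

Theorem \ref{thm:main} does not say how far the harmful distribution $G$ is from the working class. One might hope that a parametric family can at least be robust to small departures. We examine this for $p=1$.

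\begin{asum}[Smooth parametric family]\label{ass:par}
$\cF=\{F_\eta:\eta\in H\}\subset\cG$ with $H\subset\R^q$ open. Each $F_\eta(k)$, $k\in\N_0$, is positive and twice continuously differentiable in $\eta$. The mean and variance of $F_\eta$ are continuous in $\eta$. The $q$ scores $\partial\log F_\eta/\partial\eta_i$ are linearly independent elements of $L^2_0(F_\eta)$.
\end{asum}

At $(\alpha,F_\eta)$, let $\tilde l$ be the residual of the score for $\alpha$ after projection onto the span of the functions $A(\partial\log F_\eta/\partial\eta_i)$, and let $\Ip=\E\,\tilde l^{\,2}$. Define $\Is$ in the same way with the space $AL_0^2(F_\eta)$. These are the parametric and the semi-parametric efficient information for $\alpha$.

\begin{Theorem}[No smooth parametric family is locally robust]\label{thm:local}
Let $p=1$ and suppose Assumption \ref{ass:par} holds. There is an open and dense set $H_0\subset H$ such that, for each $\eta\in H_0$ and all $\alpha>0$ below a bound depending on $\eta$,
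\[
\Ip>\Is .
\]
For such $(\alpha,\eta)$, there is a bounded $u\in L^2_0(F_\eta)$ with the following property. Let $\widetilde\alpha_n$ be efficient in the parametric model, that is, $\sqrt n(\widetilde\alpha_n-\alpha)=n^{-1/2}\sum_{t\le n}\tilde l(X_{t-1},X_t)/\Ip+o_P(1)$ under $(\alpha,F_\eta)$. Then, for every $c\in\R$,
\[
\sqrt n(\widetilde\alpha_n-\alpha)\leadsto N(c,1/\Ip)\qquad\text{under }\big(\alpha,(1+cu/\sqrt n)F_\eta\big).
\]
\end{Theorem}

The proof is given in Appendix \ref{app:local}.

\section{Methodological Applications}\label{sec:appl}

\subsection{Parametric, mixture and shape-constrained classes}

By Theorem \ref{thm:main}, one non-trivial closed restriction on the innovation pmf is enough to destroy robustness.

\begin{Cor}
For every $p$, no non-empty subset of the following classes is robust: the mixed Poisson laws, the compound Poisson laws, the unimodal laws, and any continuously parametrized family with a compact parameter set.
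\end{Cor}

\begin{proof}
Mixed and compound Poisson laws satisfy $2F(0)F(2)\ge F(1)^2$. Unimodal laws satisfy $F(1)\ge\min\{F(0),F(2)\}$. A compact subset of the non-compact space $\widetilde{\cG}$ is not dense.
\end{proof}

This covers the Poisson, geometric, negative binomial, zero-inflated Poisson and Poisson--Lindley families. It also covers the monotone and the log-concave pmfs. In particular, the robustness of log-concave maximum likelihood in ARMA models (Chen, 2015) has no INAR counterpart.

\subsection{Confidence intervals for the coefficients}

At the parameter provided by Theorem \ref{thm:main}(c), every confidence set that shrinks to an $\cF$-MLE has coverage tending to zero. So the decreasing coverage observed by Faymonville and Jentsch (2025) cannot be ruled out by passing to a richer family, unless that family is dense. In the setting of Theorem \ref{thm:local}, an interval with endpoints $\widetilde\alpha_n\pm z/\sqrt{n\Ip}+o_P(n^{-1/2})$ has limiting coverage
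\[
\Phi\big(z-c\sqrt{\Ip}\big)-\Phi\big(-z-c\sqrt{\Ip}\big),
\]
which is arbitrarily small for large $|c|$. This applies to any parametric bootstrap interval that has these endpoints under the correctly specified model.

\subsection{Bayesian inference}

The characterization also restricts the choice of a prior.

\begin{Cor}
Consider independent priors for the coefficients and the innovation pmf. Suppose that the first charges every non-empty open subset of $\Theta$, and that the support $\cF$ of the second satisfies Assumption \ref{ass:supp} but is not all of $\widetilde{\cG}$. Then there is $(\bal,G)\in\Theta\times\Gf$ under which the posterior probability of some neighborhood of $\bal$ tends to zero almost surely.
\end{Cor}

\begin{proof}
The support is closed, hence not dense, so \eqref{gap} holds for some $(\bal,G)\in\Theta\times\Gf$. Take $\delta$, $\gamma$ and $\mathcal N$ from Lemma \ref{lem:wald}. The set $\mathcal N$ has positive prior mass $\Pi(\mathcal N)$. Eventually, the posterior mass of $\{|\ba'-\bal|\le\delta\}$ is at most $e^{-n\gamma}/\Pi(\mathcal N)$.
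\end{proof}

\section{Conclusion}\label{sec:concl}

Among INAR likelihoods with a fixed working class, only the semi-parametric one estimates the coefficients consistently on all of $\Theta\times\cG$. Leaving the innovation distribution unrestricted is therefore necessary even when only the coefficients are of interest. For order one and small coefficients, the families of Assumption \ref{ass:par} are in addition generically biased under departures of order $n^{-1/2}$. The results do not concern moment-based estimators or sieves that grow with the sample size. Theorem \ref{thm:main} also gives no bound for the size of the bias, which depends on the working class.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahmad, A. and Francq, C. (2016). Poisson QMLE of count time series models. \emph{J. Time Ser. Anal.} 37, 291--314.

Al-Osh, M. A. and Alzaid, A. A. (1987). First-order integer-valued autoregressive (INAR(1)) process. \emph{J. Time Ser. Anal.} 8, 261--275.

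Armillotta, M. and Gorgi, P. (2023). Pseudo-variance quasi-maximum likelihood estimation of semi-parametric time series models. arXiv:2309.06100.

Berk, R. H. (1966). Limiting behavior of posterior distributions when the model is incorrect. \emph{Ann. Math. Statist.} 37, 51--58.

Bony, J.-M. (1969). Principe du maximum, in\'egalit\'e de Harnack et unicit\'e du probl\`eme de Cauchy pour les op\'erateurs elliptiques d\'eg\'en\'er\'es. \emph{Ann. Inst. Fourier} 19, 277--304.

Chen, Y. (2015). Semiparametric time series models with log-concave innovations: maximum likelihood estimation and its consistency. \emph{Scand. J. Stat.} 42, 1--31.

Drost, F. C., van den Akker, R. and Werker, B. J. M. (2009). Efficient estimation of auto-regression parameters and innovation distributions for semiparametric integer-valued AR($p$) models. \emph{J. R. Stat. Soc. B} 71, 467--485.

Du, J.-G. and Li, Y. (1991). The integer-valued autoregressive (INAR($p$)) model. \emph{J. Time Ser. Anal.} 12, 129--142.

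D\"umbgen, L., Samworth, R. and Schuhmacher, D. (2011). Approximation by log-concave distributions, with applications to regression. \emph{Ann. Statist.} 39, 702--730.

Faymonville, M. and Jentsch, C. (2025). Joint semi-parametric INAR bootstrap inference for model coefficients and innovation distribution. arXiv:2507.11124.

Gouri\'eroux, C., Monfort, A. and Trognon, A. (1984). Pseudo maximum likelihood methods: theory. \emph{Econometrica} 52, 681--700.

Gouri\'eroux, C., Monfort, A. and Zako\"ian, J.-M. (2019). Consistent pseudo-maximum likelihood estimators and groups of transformations. \emph{Econometrica} 87, 327--345.

Heckman, J. and Singer, B. (1984). A method for minimizing the impact of distributional assumptions in econometric models for duration data. \emph{Econometrica} 52, 271--320.

McKenzie, E. (1985). Some simple models for discrete variate time series. \emph{Water Resour. Bull.} 21, 645--650.

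Neuhaus, J. M., Kalbfleisch, J. D. and Hauck, W. W. (1994). Conditions for consistent estimation in mixed-effects models for binary matched-pairs data. \emph{Canad. J. Statist.} 22, 139--148.

Newey, W. K. and Steigerwald, D. G. (1997). Asymptotic bias for quasi-maximum-likelihood estimators in conditional heteroskedasticity models. \emph{Econometrica} 65, 587--599.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Ann. Math. Statist.} 20, 595--601.

Wei{\ss}, C. H. (2018). \emph{An Introduction to Discrete-Valued Time Series}. Wiley.
\par}

\appendix

\section{Proofs of the Main Results}

\subsection{Lemmas for Theorem \ref{thm:main}}

Throughout this subsection, Assumption \ref{ass:supp} and (H) hold. For a finitely supported pmf $G$ with $G(0)>0$ and for $F\in\cS$, let $\KL(G,F)=\sum_kG(k)\log(G(k)/F(k))\in[0,\infty]$ and
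\[
D_{\bal}(G,F)=\sum_x\pi_{\bal,G}(x)\,\KL\big(P_x^{\bal,G},P_x^{\bal,F}\big),\qquad d_{\bal}(G)=\min_{F\in K}D_{\bal}(G,F).
\]
Here coefficients equal to zero are allowed, and $D_0=\KL$. Since $L(\bal,G)$ is finite, maximizing $L(\bal,\cdot)$ is the same as minimizing $D_{\bal}(G,\cdot)$. The term $x=0$ and the data processing inequality give
\begin{align}\label{compare}
\pi(0)\,\KL(G,F)\le D_{\bal}(G,F)\le\KL(G,F).
\end{align}
By Lemma \ref{lem:cont} and the compactness of $K$, the function $d_{\bal}$ is continuous on each $\Delta_M$. Let $K_N$ be the closure of the set of those $F\in K$ that are positive on $\{0,\dots,N\}$. For $G\in\Delta_N$, minimizing over $K_N$ and over $K$ is the same.

\begin{Lemma}[Reduction to order one]\label{lem:red}
Consider the model of order one. For all $N\in\N$, $\alpha\in(0,\bar\alpha)$ and $G\in\Gf$, some minimizer $F$ of $D_\alpha(G,\cdot)$ on $K_N$ is positive on the support of $G$ and satisfies $B_\alpha(G,F)=0$.
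\end{Lemma}

\begin{proof}
Let $\bal_\epsilon=(\alpha,\epsilon,\dots,\epsilon)$, and let $G_\epsilon$ be the mixture of $G$ and the uniform law on $\{0,\dots,N\}$ with weights $1-\epsilon$ and $\epsilon$. The minimizer $F_\epsilon$ provided by (H) has finite divergence, so it lies in $K_N$. Let $F$ be a limit point as $\epsilon\to0$. If $F'\in K$ is positive on the support of $G_\epsilon$, Lemma \ref{lem:cont}(i) and (ii) give
\[
D_\alpha(G,F)\le\limsup_{\epsilon\to0}D_{\bal_\epsilon}(G_\epsilon,F_\epsilon)\le\lim_{\epsilon\to0}D_{\bal_\epsilon}(G_\epsilon,F')=D_\alpha(G,F')<\infty .
\]
Every element of $K_N$ with finite divergence from $G$ is a limit of such $F'$. So $F$ is a minimizer on $K_N$, by Lemma \ref{lem:cont}(ii). It is positive on the support of $G$ by \eqref{compare}, and $B_\alpha(G,F)=0$ by Lemma \ref{lem:cont}(iii).
\end{proof}

From now on, the order is one.

\begin{Lemma}[Concentration at zero]\label{lem:zero}
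For all $N\in\N$ and $\epsilon>0$, there is $F\in K$ that is positive on $\{0,\dots,N\}$ and has $F(0)>1/(1+\epsilon)$.
\end{Lemma}

\begin{proof}
Take $F_0\in\cF$ positive on $\{0,\dots,N\}$. As $F_0$ has total mass one and $F_0(0)>0$, there are $M$ and weights $1+\epsilon=w(0)>1>w(1)>\dots>w(M)>0$ with $\sum_{k\le M}w(k)F_0(k)>1$. Let $F_*$ maximize $\sum_{k\le M}w(k)F(k)$ over $K_N$, with maximum $\omega>1$. Then $F_*(0)>0$. We show that $S=\{k\le M:F_*(k)>0\}$ equals $\{0\}$. This gives $F_*(0)>1/(1+\epsilon)$, and the lemma follows from the definition of $K_N$.

Suppose $S\neq\{0\}$, and let $G=wF_*\one_S/\omega\in\Gf$. For $F\in K_N$ positive on $S$, put $\zeta(F)=\sum_{k\le M,\,k\notin S}F(k)$. With $\psi(z)=z-1-\log z\ge0$, the maximality of $F_*$ yields
\begin{align}
\KL(G,F)-\KL(G,F_*)&=\sum_{k\in S}G(k)\psi\Big(\frac{F(k)}{F_*(k)}\Big)+1-\frac1\omega\sum_{k\in S}w(k)F(k)\notag\\
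&\ge\sum_{k\in S}G(k)\psi\Big(\frac{F(k)}{F_*(k)}\Big)+\frac{w(M)}{\omega}\,\zeta(F).\label{breg}
\end{align}
Now let $F=F_\alpha$ be the minimizer from Lemma \ref{lem:red}, so that $D_\alpha(G,F)\le\KL(G,F_*)$. By Lemma \ref{lem:cont}(i) and \eqref{breg}, $F_\alpha\to F_*$ on $S$ as $\alpha\to0$. Hence $G/F$ converges on $S$ to the strictly decreasing function $w/\omega$. Below, $\alpha$ is small, and $c,C>0$ denote constants that do not depend on $\alpha$.

Draw $(x,y)$ with probability $\pi(x)P^G_x(y)$. Given $(x,y)$, draw $\xi$ and $\xi'$ independently from the pmfs
\[
g(k)=\frac{b_x(y-k)G(k)}{P^G_x(y)},\qquad f(k)=\frac{b_x(y-k)F(k)}{P^F_x(y)} .
\]
Denote the joint law by $Q$ and put $\nu=Q(\xi\ne\xi')$. The outcome $x=y=\xi'=\max S$, $\xi=0$ shows that
\begin{align}\label{nulow}
\nu\ge c\,\alpha^M .
\end{align}

The equation $B_\alpha(G,F)=0$ says that $\E_Q(\xi'-\xi)=0$. For $k<l$ in $S$,
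\[
Q(\xi=l,\xi'=k)=\frac{G(l)F(k)}{G(k)F(l)}\,Q(\xi=k,\xi'=l)\le(1-c)\,Q(\xi=k,\xi'=l).
\]
We pair these outcomes. On $\{\xi'\notin S\}$, we use $\xi'-\xi\ge1$ if $\xi'>\xi$, and $\xi'-\xi\ge-M$ otherwise. This gives $0\ge c\nu-C\,Q(\xi'\notin S,\xi'<\xi)$. On the last event, $\xi'<\min\{y,M\}$. Since $P_x^G\le CP_x^F$, we obtain
\begin{align}\label{nuup}
\nu\le C\,\zeta(F)\sum_x\pi(x)\big(1-b_x(0)\big)\le C\alpha\,\zeta(F).
\end{align}

It remains to bound $\zeta(F)$. By \eqref{breg} and the chain rule for $\KL$,
\[
c\,\zeta(F)\le\KL(G,F)-D_\alpha(G,F)=\E_Q\KL(g,f).
\]
Let $\kappa=\sum_{k\notin S}f(k)$ and $f^\circ=f\one_S/(1-\kappa)$, so that $\KL(g,f)=\KL(g,f^\circ)-\log(1-\kappa)$. From $g\le Cf^\circ$, and $f\le f^\circ$ on $S$, we get
\[
\KL(g,f^\circ)\le C\sum_k\big(g(k)-f(k)\big)_+\le C\,Q(\xi\ne\xi'\mid x,y).
\]
Further, $\E_Q\kappa\le\nu$. Also $\E_Q(1-\kappa)^{-1}\le C$, because $(1-\kappa)^{-1}\le CP^F_x(y)/P^G_x(y)$. For $\lambda\ge3$, distinguishing $\kappa\le1/2$ and $\kappa>1/2$ shows that
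\[
-\log(1-\kappa)\le2\kappa\log\lambda+\frac{1}{\lambda(1-\kappa)} .
\]
With $\lambda=\alpha^{-M}$, we arrive at $\zeta(F)\le C\nu\log(1/\alpha)+C\alpha^M$. Inserting this into \eqref{nuup} gives $\nu=O(\alpha^{M+1})$, which contradicts \eqref{nulow}.
\end{proof}

\begin{Lemma}[Approximation of Poisson laws]\label{lem:poi}
Let $M\in\N$, and let $\Poi_M(\tau)$ be the Poisson law with mean $\tau$ conditioned on $\{0,\dots,M\}$. Then $d_0(\Poi_M(\tau))=O(\tau^M)$ as $\tau\to0$.
\end{Lemma}

\begin{proof}
Let $G\in\Delta_M$, and let $F$ be a limit point, as $\alpha\to0$, of the minimizers $F_\alpha\in K_M$ from Lemma \ref{lem:red}. By \eqref{compare} and Lemma \ref{lem:cont}(i), $F$ minimizes $\KL(G,\cdot)$ on $K$. We have
\[
\sum_{x,y}\pi(x)P^G_x(y)\,\frac{j_{F_\alpha}(x,y)}{\alpha}=m\to\mu .
\]
All terms are non-negative. Along the subsequence, those with $x\le M$ and $1\le y\le M$ tend to $G(x)G(y)\,xF(y-1)/F(y)$. Hence, for every $G\in\Delta_M$, some minimizer $F$ of $\KL(G,\cdot)$ on $K$ satisfies
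\begin{align}\label{first}
\sum_{k=1}^MG(k)\frac{F(k-1)}{F(k)}\le1 .
\end{align}

Let $g_t$ be the restriction of $G*\Poi(t)$ to $\{0,\dots,M\}$, and let $z_t$ be its total mass. Then $\dot g_t(k)=g_t(k-1)-g_t(k)$. Consider the continuous function
\[
\phi(t)=\min_{F\in K}\sum_{k\le M}g_t(k)\log\frac{g_t(k)}{F(k)}=z_t\big(d_0(g_t/z_t)+\log z_t\big).
\]
Fix $t$, take $F$ as in \eqref{first} for $g_t/z_t$, and put $u_k=g_t(k)/F(k)$. Keeping $F$ fixed shows that the upper right derivative of $\phi$ is at most
\[
\sum_{k=1}^Mg_t(k-1)\log\frac{u_k}{u_{k-1}}-g_t(M)\log u_M-g_t(M).
\]
By $\log z\le z-1$ and \eqref{first}, the sum is at most $z_t-(z_t-g_t(M))=g_t(M)$. As $u_M\ge g_t(M)$, it follows that
\[
\phi(\tau)\le d_0(G)-\int_0^\tau g_t(M)\log g_t(M)\,dt .
\]
Finally, take $F$ from Lemma \ref{lem:zero} with $N=M$, and let $G$ be its normalized restriction to $\{0,\dots,M\}$. As $\epsilon\to0$, $G$ tends to the point mass at zero, and $d_0(G)\le\log(1+\epsilon)\to0$. In the limit, $g_t(M)=e^{-t}t^M/M!$ and $z_\tau=1-O(\tau^{M+1})$. So $d_0(\Poi_M(\tau))=O(\tau^{M+1}\log(1/\tau))$.
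\end{proof}

\begin{Lemma}[Transport along least favorable directions]\label{lem:flow}
Let $\alpha\in(0,\bar\alpha)$, and let $G_t$ be a $C^1$ curve in $\Delta_M$ with $\dot G_t=c(t)V_\alpha(G_t)$ for a continuous real function $c$. Then, for $t\ge0$,
\[
d_\alpha(G_t)\le d_\alpha(G_0)\exp\Big(\int_0^t|c(r)|\Lambda(G_r)\,dr\Big),\qquad\Lambda=\frac{2\|h_\alpha\|_\infty+5m+2m\|h_\alpha\|_\infty}{\pi(0)} .
\]
If $m\le1/4$, then $\pi(0)\ge3/4$, $\|h_\alpha\|_\infty\le2m$, $\|h_\alpha-s_\alpha\|_\infty\le4m^2$ and $\Lambda\le14m$.
\end{Lemma}

\begin{proof}
Fix $G\in\Delta_M$ and the minimizer $F\in K_M$ from Lemma \ref{lem:red}. Write $h=h_\alpha$, $\KL=\KL(G,F)$ and $\KL_x=\KL(P_x^G,P_x^F)\le\KL$, and set $Ah(x,y)=0$ where $P^G_x(y)=0$. By \eqref{compare} and Gronwall's inequality, it suffices to bound the derivative of $D_\alpha(\cdot,F)$ at $G$ in the direction $Gh$ by $\pi(0)\Lambda\,\KL$ in absolute value. This derivative is
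\[
\sum_x\dot\pi(x)\KL_x+\sum_{x,y}\pi(x)\,Ah(x,y)\,P^G_x(y)\log\frac{P_x^G(y)}{P^F_x(y)}=:I+II .
\]
Termwise differentiation is allowed, since $\KL_x$ and its derivative are locally bounded uniformly in $x$, and $\pi$ is differentiable in $\ell^1$ by the following argument.

The law $\pi$ is the convolution of the laws of $\alpha^i\circ\varepsilon$, $i\ge0$. As $h$ is centered, the derivative of the $i$th factor is $\sum_kG(k)h(k)(\Bin(k,\alpha^i)-\Bin(0,\alpha^i))$. Its $\ell^1$-norm is at most $2\alpha^i\mu\|h\|_\infty$. Summing over $i$ gives $|I|\le2m\|h\|_\infty\KL$.

For $II$, abbreviate $[\varphi]=\sum_{x,y}\pi(x)\varphi(x,y)(P_x^G(y)-P_x^F(y))$. The numbers $P^G_x\log(P^G_x/P^F_x)-P^G_x+P^F_x$ are non-negative, and their sum over $y$ is at most $\KL$. Therefore
\[
|II-[Ah]|\le\|h\|_\infty\KL .
\]
The part of $G-F$ on $\{0,\dots,M\}$ contributes $\sum_{k\le M}(G-F)(k)\,Th(k)$ to $[Ah]$, and it contributes $\sum_{k\le M}(G-F)(k)\,s_\alpha(k)$ to $[j_G-\alpha x]$. These are equal by \eqref{lfd}. The remaining part has mass $\sum_{k>M}F(k)\le-\log\sum_{k\le M}F(k)\le\KL$. So
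\[
|[Ah]-[j_G-\alpha x]|\le(\|h\|_\infty+m)\KL .
\]
Next, $B_\alpha(G,F)=0$ and $\sum_yP^F_x(y)(j_F(x,y)-\alpha x)=0$ give $[j_F-\alpha x]=0$. Hence $[j_G-\alpha x]=[j_G-j_F]$. At a fixed point $(x,y)$,
\[
P^G_x(y)(j_G-j_F)=\sum_jb_x(j)\,(G-F)(y-j)\,(j-j_F),
\]
and the same holds with $G$ and $F$ interchanged. Thus $(P^G_x+P^F_x)|j_G-j_F|\le2x\,(b_x*|G-F|)$. By the Cauchy--Schwarz inequality,
\[
|[j_G-j_F]|\le2m\sum_k\frac{(G(k)-F(k))^2}{G(k)+F(k)}\le4m\sum_k\big(\sqrt{G(k)}-\sqrt{F(k)}\big)^2\le4m\,\KL .
\]
Adding the four bounds proves the first assertion. The second follows from $1-\pi(0)\le m$, $\|s_\alpha\|_\infty\le m$ and $h-s_\alpha=(I-T)h$.
\end{proof}

The constant $14$ does not depend on $M$. The next proof relies on this, because $M$ is chosen to outweigh the loss incurred during the transport.

\begin{Lemma}[Finitely supported members]\label{lem:finite}
For every $N\in\N$, there is $N'\ge N$ with $K\cap\Delta_{N'}\ne\emptyset$.
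\end{Lemma}

\begin{proof}
Let $M=60N+1$. For $G\in\Delta_M$, write $\rho_k=G(k)/G(k-1)$, $1\le k\le M$.

\emph{Step 1: the least favorable direction for rare innovations.} Suppose that $\alpha$ and all $\rho_k$ are at most $\rho$, where $\rho$ is small. With absolute implied constants, $m=O(\rho)$ and
\[
\E X_0(X_0-1)=\frac{\sum_kk(k-1)G(k)+2\alpha\mu m}{1-\alpha^2}=O(\rho m).
\]
Hence $\sum_{x\ge2}x\pi(x)=O(\rho m)$ and $\pi(1)=m(1+O(\rho))$. So $s_\alpha(k)=m(j_G(1,k)+O(\rho))$, where $j_G(1,0)=0$ and $j_G(1,k)=\alpha/(\alpha+(1-\alpha)\rho_k)$ for $1\le k\le M$. By Lemma \ref{lem:flow},
\begin{align}\label{small}
\frac{h_\alpha(0)}m=O(\rho),\qquad\frac{h_\alpha(k)}{m}=\frac{\alpha}{\alpha+\rho_k}+O(\rho),\quad1\le k\le M .
\end{align}

\emph{Step 2: the flow.} Fix a large integer $t_0\ge12N$ with $t_0^{-3}<\bar\alpha$. For small $\tau>0$, put $\lambda=\log(M/\tau)$ and $t_1=t_0+\lceil4N\lambda\rceil$. Let $\alpha(t)=i^{-3}$ for $t\in[-i,-i+1)$, so that both one-sided limits of $\alpha(t)$ lie in $[(|t|+1)^{-3},|t|^{-3}]$. On $[-t_1,-t_0]$, consider a solution of
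\[
\frac{d}{dt}\log G_t(k)=\frac{h_{\alpha(t)}(k)}{m},\qquad G_{-t_1}=\Poi_M(\tau),
\]
where the right side is evaluated at $(\alpha(t),G_t)$ and is continuous in $G_t$.

We claim that $\rho_k<t^{-2}$ for all $k$ and $t$. This holds initially, since $\rho_k\le\tau<t_1^{-2}$. At a first time of equality, \eqref{small} with $\rho=t^{-2}$ bounds the left derivative of $\rho_k$ by $|t|^{-3}+O(t^{-4})$. For large $t_0$, this is less than the derivative $2|t|^{-3}$ of $t^{-2}$, a contradiction. It follows that $m\le1/4$ and $|\frac{d}{dt}\log G_t(k)|\le2$ throughout. In particular, the solution exists on the whole interval.

\emph{Step 3: lower bounds.} We claim that, for $0\le k\le N$,
\[
\log G_t(k)>\beta_k(t):=-1+\min\Big\{\frac{t+t_1}{4}-k\lambda,\ -3k\log(|t|+1)\Big\}.
\]
For $k=0$, this follows from $G_t(0)\ge3/4$. At $t=-t_1$, it follows from $G_t(k)\ge e^{-\tau}(\tau/M)^k$. For small $\tau$, we have $\lambda\ge3\log(t_1+1)$, so $\beta_k(t)-\beta_{k-1}(t)\le-3\log(|t|+1)$. At a first time of equality for some $k\ge1$, we thus have $\rho_k\le(|t|+1)^{-3}\le\alpha(t-)$. By \eqref{small}, the left derivative of $\log G_t(k)$ is then at least $1/2-O(t^{-2})>1/4$. That of $\beta_k$ is at most $1/4$, a contradiction. In particular,
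\begin{align}\label{end}
G_{-t_0}(k)\ge e^{-1}(t_0+1)^{-3k},\qquad0\le k\le N .
\end{align}

\emph{Step 4: the distance to $K$.} On each unit interval, Lemma \ref{lem:flow} and \eqref{compare} show that $d_0(G_t)$ grows at most by the factor $\frac43e^{14}\le e^{15}$. By Lemma \ref{lem:poi},
\[
d_0(G_{-t_0})\le e^{15\lceil4N\lambda\rceil}\,O(\tau^M)=O(\tau^{M-60N})=O(\tau).
\]
So every limit point of $G_{-t_0}$ as $\tau\to0$ belongs to $K$. It is a non-increasing pmf on $\{0,\dots,M\}$, and it is positive on $\{0,\dots,N\}$ by \eqref{end}. Hence it lies in $\Delta_{N'}$ for some $N'\in\{N,\dots,M\}$.
\end{proof}

We now use the following theorem of Bony (1969, Th\'eor\`eme 2.1). Let $Z$ be relatively closed in an open subset $\Omega$ of a Euclidean space. Call a linear form $v$ a \emph{normal} at $z\in Z$ if, for some $C$, $v\cdot(z'-z)\le C|z'-z|^2$ for all $z'\in Z$ near $z$. If a locally Lipschitz vector field is annihilated by all normals at all points of $Z$, then each of its integral curves in $\Omega$ that meets $Z$ stays in $Z$.

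For $\Omega=\Delta_M$, linear forms are functions $v$ on $\{0,\dots,M\}$ modulo constants. They are determined by $\nabla v(k)=v(k+1)-v(k)$, $0\le k<M$.

\begin{Lemma}[All or nothing]\label{lem:all}
If $M\ge2$ and $Z=K\cap\Delta_M$ is non-empty, then $Z=\Delta_M$.
\end{Lemma}

\begin{proof}
If $Z\ne\Delta_M$, some open ball in $\Delta_M\setminus Z$ touches $Z$, and this gives a non-zero normal. We show that all normals vanish.

Let $v$ be a normal at $G\in Z$, and let $\alpha<\bar\alpha$. The field $V_\alpha$ is continuous, and $Z$ is the zero set of $d_\alpha$ in $\Delta_M$. By Lemma \ref{lem:flow}, integral curves of $\pm V_\alpha$ starting at $G$ stay in $Z$. Hence $v\cdot V_\alpha(G)=0$. Letting $\alpha\to0$ in Lemma \ref{lem:exp}, we obtain
\begin{align}\label{UW}
v\cdot U(G)=0\quad\text{and}\quad v\cdot W(G)=0\qquad\text{for every normal $v$ at every $G\in Z$,}
\end{align}
with $U$ and $W$ as defined there.

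\emph{Step 1: $\nabla v(M-1)=0$.} The field $U$ is linear. For $t\ge0$, its flow maps $G$ to the law $G_t$ of $\min\{\varepsilon+\Poi(t),M\}$. Thus
\[
G_t(k)=e^{-t}p_k(t)\quad(k<M),\qquad G_t(M)=1-e^{-t}\bar p(t),
\]
where
\begin{align}\label{appell}
p_k(t)=\sum_{j=0}^kG(k-j)\frac{t^j}{j!},\qquad\bar p=p_0+\dots+p_{M-1}.
\end{align}
By Bony's theorem, the flow preserves $Z$ in both time directions. For small $t$, it therefore carries $v$ to a normal $v_t$ at $G_t$, where $\dot v_t(k)=-\nabla v_t(k)$ for $k<M$ and $\dot v_t(M)=0$. The functions $v_t(k)$ are entire in $t$, and $\nabla v_t(M-1)=e^t\nabla v(M-1)$. We regard the moments of $G_t$ as polynomials in its entries. By \eqref{UW} and the identity theorem, the meromorphic function $v_t\cdot W(G_t)$ vanishes on $\mathbb C$. In view of \eqref{W},
\begin{align}\label{poles}
\sigma^2(G_t)\sum_{k<M}\nabla v_t(k)\frac{G_t(k)^2}{G_t(k+1)}\quad\text{has no poles in }\mathbb C .
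\end{align}

The transcendental entire function $e^{-t}\bar p(t)$ has finitely many zeros. By Picard's theorem, it takes the value one infinitely often. So $G_t(M)$ has infinitely many zeros, whereas each $G_t(k)$ with $k<M$ has finitely many. At a zero of $G_t(M)$, the value $\sigma^2(G_t)$ equals the variance of the weights $(p_k(t)/\bar p(t))_{k<M}$. This variance is a rational function of $t$. It is positive at $t=0$ because $M\ge2$, so it has finitely many zeros. Hence there is a zero of $G_t(M)$ at which $\sigma^2(G_t)$ and $G_t(0),\dots,G_t(M-1)$ are all non-zero. There, \eqref{poles} forces $\nabla v(M-1)=0$.

\emph{Step 2: descending induction.} Let $0\le l\le M-2$, and suppose that all normals at all points of $Z$ satisfy $\nabla v(k)=0$ for $k>l$. They then annihilate the constant field that moves mass from $l+1$ to $M$. By Bony's theorem, translations in this direction preserve $Z$ as long as they stay in $\Delta_M$, and so they preserve normals. Given a normal $v$ at $G$, translate $G$ so that $G(l+1)\to0$. Along the way, \eqref{UW} gives
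\[
\sum_{k\le l}\nabla v(k)\Big((\sigma^2-\mu)G(k-1)-\sigma^2\frac{G(k)^2}{G(k+1)}\Big)=0 .
\]
The values $G(0),\dots,G(l)$ are fixed. The variance stays bounded away from zero because of the mass at $0$ and at $M$. So the coefficient of $\nabla v(l)$ is unbounded, while all others are bounded. Hence $\nabla v(l)=0$, which completes the induction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{app:local}

Let $\mathcal T_\eta$ be the $q$-dimensional span of the sequences $\partial F_\eta/\partial\eta_i$. Let $U$ and $W$ be as in Lemma \ref{lem:exp} with $M=\infty$. The set
\[
H_1=\{\eta\in H:U(F_\eta)\in\mathcal T_\eta\text{ and }W(F_\eta)\in\mathcal T_\eta\}
\]
is closed in $H$, since it is defined by the vanishing of continuous minors of order $q+1$. Put $H_0=H\setminus H_1$.

\emph{Step 1: $H_1$ has no interior points.} On the interior of $H_1$, Cramer's rule gives a $C^1$ vector field $\chi$ with $U(F_\eta)=\sum_i\chi_i(\eta)\,\partial F_\eta/\partial\eta_i$. Let $\varphi_t$ be its local flow. As $U(F)(k)=F(k-1)-F(k)$, solving this triangular linear system gives $F_{\varphi_t(\eta)}=F_\eta*\Poi(t)$ for small $t\ge0$. Differentiating in $\eta$ shows that $\mathcal T_{\varphi_t(\eta)}=\mathcal T_\eta*\Poi(t)$.

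Fix an interior point $\eta$, and put $G=F_\eta$ and $G_t=G*\Poi(t)$. Then $G_t(k)=e^{-t}p_k(t)$ with $p_k$ as in \eqref{appell}, and $G_t$ has mean $\mu+t$ and variance $\sigma^2+t$. By counting dimensions, for all but at most $q$ values of $l$ there is a $v$ that is supported on $\{0,\dots,l\}$, has $v(l)\ne0$ and annihilates $\mathcal T_\eta$. The form
\[
v_t(k)=e^t\sum_{j\ge0}\frac{(-t)^j}{j!}v(k+j)
\]
annihilates $\mathcal T_\eta*\Poi(t)$. So $v_t\cdot W(G_t)=0$ for small $t\ge0$, and hence as a meromorphic function on $\mathbb C$. By \eqref{W},
\[
(\sigma^2+t)\sum_{k\le l}\nabla v_t(k)\frac{p_k(t)^2}{p_{k+1}(t)}
\]
has no poles. Since $\nabla v_t(l)=-e^tv(l)\ne0$, every root of $p_{l+1}$ is a root of $(\sigma^2+t)\,p_1(t)\cdots p_l(t)$. This holds for all large $l$. By induction, the roots of all $p_k$ lie in one finite set.

As formal power series, $\sum_kp_k(t)z^k=G(0)\exp(tz+\sum_{j\ge1}\kappa_jz^j)$ for certain numbers $\kappa_j$. Suppose that $\kappa_j\ne0$ for some $j\ge2$, and take the smallest such $j$. In the variable $r=t+\kappa_1$, for $k\ge j$,
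\[
\frac{k!}{G(0)}\,p_k=r^k+\kappa_j\frac{k!}{(k-j)!}\,r^{k-j}+\text{terms of lower degree}.
\]
By Newton's identities, the $j$th powers of the $k$ roots sum to $-j\kappa_jk!/(k-j)!$, which is of exact order $k^j$. As the roots are bounded, this sum is $O(k)$, a contradiction. So $G$ is a Poisson law.

This holds at every interior point of $H_1$. There, $\mathcal T_\eta$ is consequently spanned by $U(G)$. But for a Poisson law, \eqref{W} gives $v\cdot W(G)=-\sum_k\nabla v(k)(k+1)G(k)$, so $W(G)$ is not a multiple of $U(G)$. This contradicts $\eta\in H_1$. Hence $H_0$ is open and dense.

\emph{Step 2: the information inequality.} Let $\eta\in H_0$. Some finitely supported $v$ annihilates $\mathcal T_\eta$ but not both $U(F_\eta)$ and $W(F_\eta)$. By Lemma \ref{lem:exp}, $v\cdot V_\alpha(F_\eta)\ne0$ for all small $\alpha>0$. So $h_\alpha$ is not in the span of the parametric scores. The operator $A$ is injective, and the projection of the score for $\alpha$ onto $AL^2_0(F_\eta)$ is $Ah_\alpha/(\alpha(1-\alpha))$. Therefore $\Ip>\Is$.

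\emph{Step 3: the bias.} By Step 2, $\tilde l$ is not orthogonal to $AL_0^2(F_\eta)$. Bounded functions are dense, so some bounded centered $u$ has $\E(\tilde l\,Au)=\Ip$. Replacing $F_\eta$ by $(1+cu/\sqrt n)F_\eta$ multiplies the transition probabilities by $1+cAu/\sqrt n$ and changes the stationary law by $o(1)$ in $\ell^1$. The log-likelihood ratio is therefore
\[
\frac{c}{\sqrt n}\sum_{t=1}^nAu(X_{t-1},X_t)-\frac{c^2}2\E(Au)^2+o_P(1).
\]
The martingale central limit theorem and Le Cam's third lemma (van der Vaart, 1998, Example 6.7) give the assertion. \qed

\section{Auxiliary Results}

\begin{Lemma}[Continuity]\label{lem:cont}
Let $(\bal_i,G_i,F_i)\to(\bal,G,F)$. Suppose that all coefficient vectors lie in $[0,1)^p$ and have sum less than one, that the pmfs $G_i$ vanish outside a fixed finite set $S$, that $G(0)>0$, and that $F_i\in\cS$. Then:
\begin{itemize}
\item[(i)] $D_{\bal}(G,F)\le\liminf_iD_{\bal_i}(G_i,F_i)$.
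\item[(ii)] If $F$ is positive on $S$, then $D_{\bal_i}(G_i,F_i)\to D_{\bal}(G,F)$.
\item[(iii)] If $F$ is positive on the support of $G$, then $B_{\bal_i}(G_i,F_i)\to B_{\bal}(G,F)$.
\end{itemize}
\end{Lemma}

\begin{proof}
The stationary laws $\pi_i$ have bounded second moments, and every limit point is stationary for $(\bal,G)$. By uniqueness of the stationary law, $\sum_x(1+|x|)|\pi_i(x)-\pi(x)|\to0$.

For fixed $x$, the divergence of the transition laws is non-negative. It is a finite sum of terms $r\log(r/r')$, which are lower semicontinuous on $[0,1]^2$. Fatou's lemma gives (i). In (ii), eventually $G_i\le CF_i$. The terms are continuous on $\{r\le Cr'\}$, and the divergences are bounded by $\log C$, so the claim follows. In (iii), $P^{\bal,G}_x(y)>0$ implies $P^{\bal,F}_x(y)>0$, and then $j_{F_i}(x,y)\to j_F(x,y)$. The claim follows from $0\le j_{F_i}(x,y)\le x_1$.
\end{proof}

\begin{Lemma}[Likelihood bounds]\label{lem:wald}
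Let $(\bal,G)\in\Theta\times\cG$, and suppose that \eqref{gap} holds for some $\ba\in\Theta$ and $F\in K$.
\begin{itemize}
\item[(i)] There are $\delta,\gamma>0$ such that, almost surely for all large $n$, $\ell_n(\ba',F')\le L(\ba,F)-2\gamma$ whenever $|\ba'-\bal|\le\delta$ and $F'\in K$.
\item[(ii)] If $G\in\Gf$ and $\gamma>0$, there is a neighborhood $\mathcal N$ of $(\ba,F)$ in $\Theta\times\cS$ with $\inf_{\mathcal N}L\ge L(\ba,F)-\gamma$ and, almost surely for all large $n$, $\inf_{\mathcal N}\ell_n\ge L(\ba,F)-\gamma$.
\end{itemize}
\end{Lemma}

\begin{proof}
Part (i) is the argument of Wald (1949). Choose $\gamma$ with $\max_KL(\bal,\cdot)<L(\ba,F)-2\gamma$. The function $\log P^{\ba',F'}_x(y)$ is non-positive and upper semicontinuous in $(\ba',F')$. By monotone convergence, each point of $\{\bal\}\times K$ has a neighborhood on which the supremum of $\log P^{\ba',F'}_{Y_0}(X_1)$ has mean less than $L(\ba,F)-2\gamma$. Finitely many of these neighborhoods cover $\{|\ba'-\bal|\le\delta\}\times K$ for some $\delta>0$. Now apply the ergodic theorem.

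For (ii), let $F_N=F\one_{\{0,\dots,N\}}$. As $L(\ba,F)$ is finite, $F$ is positive on the support of $G$. So $L(\ba,F_N)$ is finite for large $N$ and increases to $L(\ba,F)$. Given $N$ and $\epsilon>0$, all $(\ba',F')$ near $(\ba,F)$ satisfy
\[
P_x^{\ba',F'}\ge(1-\epsilon)^{1+x_1+\dots+x_p}P_x^{\ba,F_N}\qquad\text{for all }x .
\]
Take logarithms, choose $N$ large and $\epsilon$ small, and apply the ergodic theorem.
\end{proof}

\begin{Lemma}[Expansion of the least favorable direction]\label{lem:exp}
Let $p=1$ and $M\in\N\cup\{\infty\}$. Suppose that $G$ has support $\{k\in\N_0:k\le M\}$ and a finite fourth moment, and set $G(-1)=0$. Then, for every finitely supported $v$, as $\alpha\to0$,
\[
v\cdot V_\alpha(G)=(\alpha+\alpha^2)\mu\;v\cdot U(G)+\alpha^2\,v\cdot W(G)+o(\alpha^2),
\]
where the sequences $U(G)$ and $W(G)$ are defined by
\begin{align}
v\cdot U(G)&=\sum_{k<M}\nabla v(k)\,G(k),\notag\\
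v\cdot W(G)&=\sum_{k<M}\nabla v(k)\Big((\sigma^2-\mu)G(k-1)-\sigma^2\frac{G(k)^2}{G(k+1)}+\frac{\mu^2+\mu-\sigma^2}{2}\,G(k)\one_{\{k+1=M\}}\Big).\label{W}
\end{align}
\end{Lemma}

\begin{proof}
Let $J=\alpha\circ X_0$, $\beta=\sigma^2+\mu^2-\mu$ and $R=I-T$. Norms and inner products are those of $L^2(G)$. For $i\le4$, the $i$th factorial moment of $J$ is $O(\alpha^i)$. Moreover, $\E X_0=\mu/(1-\alpha)$ and $\E X_0(X_0-1)\to\beta$.

With $g(l\mid x,y)=b_x(y-l)G(l)/P^G_x(y)$, the symmetric kernel of $T$ is
\[
\Gamma(k,l)=G(k)\,\E\,g(l\mid X_0,k+J),\qquad\text{and}\qquad Rv(k)=\frac1{G(k)}\sum_l\Gamma(k,l)\big(v(k)-v(l)\big).
\]
For $l>k$, we have $\Gamma(k,l)\le G(k)\Pr(J\ge l-k)$. For fixed $k<M$, uniformly in $x$,
\[
b_x(1)=\alpha x-\alpha^2x(x-1)+O(\alpha^3x^3),\qquad g(k+1\mid x,k+1)=1-\alpha x\frac{G(k)}{G(k+1)}+O(\alpha^2x^2).
\]
For fixed $x\ge2$, the pmf $g(\cdot\mid x,k+2)$ tends to the point mass at $\min\{k+2,M\}$. Separating the cases $J=1$, $J=2$ and $J\ge3$, we obtain
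\begin{align*}
\Gamma(k,k+1)&=G(k)\Big((\alpha+\alpha^2)\mu-\alpha^2\beta-\alpha^2(\beta+\mu)\frac{G(k)}{G(k+1)}+\frac{\alpha^2\beta}2\one_{\{k+1=M\}}\Big)+o(\alpha^2),\\
\Gamma(k,k+2)&=\frac{\alpha^2\beta}{2}\,G(k)+o(\alpha^2)\qquad(k+2\le M).
\end{align*}
We insert this into $\langle v,s_\alpha\rangle=\sum_{k<l}\Gamma(k,l)(v(l)-v(k))(l-k)$, where the terms with $l\ge k+3$ add up to $O(\alpha^3)$. The result is
\begin{align}\label{e1}
\langle v,s_\alpha\rangle={}&(\alpha+\alpha^2)\mu\;v\cdot U(G)\notag\\
&+\alpha^2\sum_{k<M}\nabla v(k)\Big(\beta G(k-1)-(\beta+\mu)\frac{G(k)^2}{G(k+1)}-\frac\beta2G(k)\one_{\{k+1=M\}}\Big)+o(\alpha^2).
\end{align}

For each fixed $k$, the same formulas give $s_\alpha(k)=\alpha s'(k)+O(\alpha^2)$ and $Rv(k)=\alpha v'(k)+O(\alpha^2)$. Here
\[
s'(k)=\mu\Big(\frac{G(k-1)}{G(k)}-\one_{\{k<M\}}\Big),
\]
and $v'$ is the finitely supported function with $\langle v',f\rangle=\mu\sum_{k<M}G(k)\nabla v(k)\nabla f(k)$ for all $f$. If $v$ vanishes above $N$, then
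\[
\sum_{k\ge N+4}G(k)(Rv(k))^2\le\|v\|_\infty^2\sum_{l\le N}\sum_{k\ge N+4}\Gamma(l,k)\le\|v\|_\infty^2\,\E(J-3)_+=O(\alpha^4).
\]
So $\|Rv-\alpha v'\|=O(\alpha^2)$, and in the same way $\|Rv'\|=O(\alpha)$. Further, $\|h_\alpha\|\le\|s_\alpha\|/\pi(0)\to0$ by bounded convergence. Using $h_\alpha=s_\alpha+Rh_\alpha$ twice, we find
\[
v\cdot V_\alpha(G)=\langle v,s_\alpha\rangle+\langle Rv,h_\alpha\rangle=\langle v,s_\alpha\rangle+\alpha\langle v',h_\alpha\rangle+o(\alpha^2)=\langle v,s_\alpha\rangle+\alpha^2\langle v',s'\rangle+o(\alpha^2).
\]
Finally,
\[
\langle v',s'\rangle=\mu^2\sum_{k<M}\nabla v(k)\Big(\frac{G(k)^2}{G(k+1)}-G(k-1)+G(k)\one_{\{k+1=M\}}\Big),
\]
and combining this with \eqref{e1} yields \eqref{W}.
\end{proof}

\end{document}
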